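# Collaborative Top-$m$ Arm Identification with Optimal Speedup and Tight Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast $K$ agents can identify the best $m$ of $n$ bandit arms, and how many bits they must exchange. Karpov and Zhang obtained speedup $\Omega(K/\log^2 n)$ with $O(K\log^2 n+m)$ words, and showed that speedup $\beta$ requires $\Omega(\beta+m)$ bits. We show that the optimal speedup is $\Theta(K/\log(2m\log n))$, and that every $\beta$ up to this order is attainable with $O(\lceil\beta\rceil\log^2 n+m\log(n/m))$ bits. For near-linear speedup and $K=n^{\Theta(1)}$, we prove a communication lower bound that matches up to a constant factor.

## 1 Introduction

Several agents sampling in parallel can solve a bandit problem faster than one, but they have to be told where to sample. When messages cost energy or bandwidth, their total length matters as much as the running time. Karpov and Zhang (2023) determined this tradeoff for top-$m$ arm identification up to polylogarithmic factors. We ask for its exact order:

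> *What is the largest speedup that $K$ agents can achieve, and how many bits does a given speedup cost?*

**The Collaborative Learning Model.** Each of $K$ agents has a private link to a coordinator, who cannot pull arms. In each of $T$ time steps, every agent may pull one arm. Messages are exchanged between steps, and the coordinator announces the answer. The communication cost is the worst-case total number of bits.

A link may stay unused in a round, but silence and timing carry no information. Formally, messages are self-delimiting, and the time and direction of the next message on a link are determined by that link's earlier messages and any public coins. Our algorithm uses only private coins. Our lower bounds allow public coins.

**Top-$m$ Arm Identification in MAB.** There are $n\ge 2m$ arms. A pull of arm $i$ by any agent gives an independent reward in $[0,1]$ from a distribution with mean $\mu_i$. The goal is to find the $m$ arms with the largest means, called the *top arms*. With $\mu_{[j]}$ the $j$-th largest mean, put
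$$\Delta_i=\max\{\mu_i-\mu_{[m+1]},\ \mu_{[m]}-\mu_i\},\qquad H=\sum_i\Delta_i^{-2}.$$

**Speedup in Collaborative Learning.** An algorithm has *speedup $\beta$ at horizon $T$* if, given $T$, it succeeds with probability at least $0.99$ on every instance with $H\le\beta T$. It has *speedup $\beta$* if this holds at every horizon. Since $H\ge n$, only horizons $T\ge n/\beta$ matter.

**Our Results.** Let $\Lambda=\log(2m\log n)$, with logarithms to base 2. The table compares the bounds for $K\le n/\log^3 n$. A word has at least $\log n$ bits.

| | Karpov and Zhang | This paper |
|---|---|---|
| Speedup attained | $\Omega(K/\log^2n)$ | $\Omega(K/\Lambda)$, which is optimal |
| Cost at that speedup | $O(K\log^2n+m)$ words | $O(\lceil K/\Lambda\rceil\log^2n+m\log\frac nm)$ bits |
| Cost at speedup $\Theta(K/\log^2n)$ | $O(K\log^2n+m)$ words | $O(K+\log^2n+m\log\frac nm)$ bits |
| Lower bound for $\beta\ge K^{0.91}$ | $\Omega(\beta+m)$ bits | $\Omega(\beta\log^2\beta+m\log\frac nm)$ bits |

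The upper bound is Theorem 1, and the lower bounds are Theorems 8 and 11. Each of the two logarithms in the cost has a simple source. A hard arm must pass through about $\log n$ accuracy levels before the deadline, which forces about $\beta\log n$ assignments of agents to arms. Each assignment then costs about $\log n$ bits.

The results have two limitations. First, our communication bounds need not match when $\beta$ and $m$ are both $n^{o(1)}$, or when $\beta$ is far below $K$. Second, we work at success probability $0.99$, where speedup is defined. A majority over $O(\log(1/\delta))$ runs gives any prescribed error $\delta$, at that factor in time and bits. We do not reproduce Karpov and Zhang's exponential decay of the error in $T$ without a prescribed $\delta$.

### 1.1 Related Work

Hillel et al. (2013), Tao, Zhang and Zhou (2019), and Karpov, Zhang and Zhou (2020) studied the number of communication rounds. Féraud (2016) counted bits in a distributed PAC model, with a protocol using $O(nK\log n)$ bits.

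For a single agent with fixed confidence, Chen and Li (2015) proved a $\log\log n$ overhead. The related gap-entropy conjecture was resolved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). A $\log m$ overhead appears in Chen, Li and Qiao (2017) and Simchowitz, Jamieson and Recht (2017). Theorem 11 is a fixed-horizon version of these known obstructions. Our contributions are to reach that limit in parallel and to determine the communication cost.

Several ingredients are borrowed. Hashing arms to agents, followed by a global stage, comes from Karpov and Zhang (2023). Reducing to roughly $m$ arms and then shrinking polynomially follows Karpov, Zhang and Zhou (2020). We bracket the boundary by sampling as in Floyd and Rivest (1975), schedule greedily as in Graham (1966), and use a variant of UCB-E (Audibert, Bubeck and Munos 2010). Sending rewards in $O(1)$ expected bits appears in Hanna, Yang and Fragouli (2022), and sending only a residue appears in Davies et al. (2021). Our hard distribution has the geometric form used by Tao, Zhang and Zhou (2019).

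## 2 Learning with IID Data

### 2.1 The Algorithm

Assume $K\le n^\kappa$ for a fixed $\kappa$, on which constants may depend. We first choose a small constant $\eta_0$, then large constants $\nu_*$ and $C$, in that order. We take $n$ sufficiently large and $\beta\ge1/n$, and ignore the rounding of time budgets.

A variable $X$ has *variance proxy* $v$ if $\mathbb Ee^{z(X-\mathbb EX)}\le e^{vz^2/2}$ for all $z$. After preprocessing (Lemma 3), the input has the following *normal form*:

- $\log^3n\le T\le4n^2$.
- Rewards lie in $[-n,n]$ and have variance proxy $1/4$.
- An unknown $\theta$ separates the top means from the others, and $\sum_i(\mu_i-\theta)^{-2}\le B$ for a known $B$ with $n\le B=O(\beta T)$.

The basic operation compares one arm with an interval $J=[x,y]$, where $y=\infty$ is allowed. A *level* is a number in $\{1,4,16,\dots\}$. A *batch value* at level $t$ is a fresh independent estimate with mean $\mu_i$ and variance proxy $1/(2t)$. The average of $t$ pulls is an example.

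> **Algorithm 1: Test$(i,J,t_-,t_+,L)$**
>
> For $t=t_-,4t_-,\dots,t_+$:
>
> 1. Draw batch values at level $t$ one at a time, and let $Y_u$ be the average of the first $u$. *Abandon* the level as soon as $\operatorname{dist}(Y_u,J)<9/\sqrt t$.
> 2. If $L$ values are drawn without abandoning the level, stop. The verdict is *low* if $Y_L<x$ and *high* if $Y_L>y$.
>
> If every level is abandoned, the arm is *undecided*.

A verdict needs $L$ batch values, but an uninformative level is usually left after $O(1)$. For this reason the confidence parameter $L$ does not multiply the number of assignments.

The next subroutine runs many tests in $U$ steps. Its parameters satisfy
$$|S|\le\nu,\quad 16\le\nu\le n,\quad L\le\ell:=\lceil\log\nu\rceil,\quad t^*\le W/\ell,\quad U\ge16\ell,\quad\eta\le\eta_0,$$
where $t^*$ is a level. Let $k\ge1$ be the least power of two with $k\ge WL/(\eta U)$. Let $t_-$ and $\tau$ be the largest levels not exceeding $\max\{1,t^*/\nu\}$ and $U/(16\ell)$, respectively.

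> **Algorithm 2: Sieve$(S,J;\nu,t^*,L,W,U,\eta)$**
>
> 1. The coordinator sends $J$ and a 3-wise independent hash function $h:[n]\to[k]$ to $k$ agents. Agent $h(i)$ is the *home* of arm $i$.
> 2. *Local stage.* For $U/2$ steps, each agent runs Test$(i,J,t_-,t^*,L)$ on its arms in $S$. It completes all work at one level before starting the next. It then reports the number of unfinished arms, and on request their names.
> 3. *Global stage.* Unfinished arms are tested afresh, on levels $\max\{t_-,\tau\}$ to $\max\{t^*,\tau\}$, during $8\ell$ slots of $\tau$ steps. An arm at level $t$ needs a team of $t/\tau$ agents, which it keeps until it leaves that level. Before each slot, waiting arms receive teams as long as enough agents are idle.
> 4. In a slot, each team member pulls its arm $\tau$ times and obtains an average $\hat\mu$. It reports an unbiased random rounding of $\sqrt\tau\hat\mu$ to an adjacent integer. The team's average report, divided by $\sqrt\tau$, is the batch value. The first report of an assignment is sent in full. Later ones are sent as differences, in Elias gamma code.
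> 5. The call *aborts* if the slots run out, or if it would exceed a budget of $\Theta(\lceil W\ell/(\eta U)\rceil\log n)$ bits, with a sufficiently large constant.

Let $t(i)$ be the last level of arm $i$'s completed test, and let $Z=\sum_{i\in S}t(i)$. Each home reports its contribution to $Z$. In the analysis, $t(i)$ and $Z$ refer to the run continued without aborting.

The homes must know their parts of $S$. A set of size $s$ can be sent to or from the homes in
$$\log\binom ns+O(k\log n)\tag{1}$$
bits. For each home, send the size $s_j$ of its part and the index of that part among the $s_j$-subsets of its $n_j$ arms. The bound follows from $\prod_j\binom{n_j}{s_j}\le\binom ns$. We count these transfers separately.

The main algorithm has two phases. For a target size $s\le n$, let $t^*$ be the largest level not exceeding $B/s$, and let $\epsilon=1/\sqrt{t^*}$. Multiples of $\epsilon$ are *grid points*. Define
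$$w(d)=\max\{d,\epsilon\}^{-2},\qquad F_S(z)=\sum_{i\in S}w(z-\mu_i).$$
The function $F_S(z)$ measures the work needed to test $S$ against $[z,\infty)$.

The first phase finds at most $\nu_1$ candidates that include all top arms. Here $\ell=\lceil\log n\rceil$ and $L=\lceil\ln(m\log n)\rceil\le\ell$.

> **Algorithm 3: Reduce**
>
> *Case $\max\{\beta,m\}\ge\ell^5$.* Put $s=m+\ell^4$, $\nu_1=\min\{n,Cs\}$ and $A=400/\eta_0$. Let $q$ be the largest power of two not exceeding $\ell^{-3}$. All calls to Sieve use $\nu=n$ and $\eta=\eta_0$.
>
> 1. A *trial at $z$* uses a short seed to sample a set $S'$ pairwise independently at rate $q$. It runs Sieve on $S'$ and $[z,\infty)$ with $W=100qB$ and $U=T/(4M)$, where $M=\Theta(\ell\log\ell)$ bounds the number of trials. The trial *passes* if the call does not abort and $Z\le W/\eta_0$.
> 2. Run binary search on the grid in $[-n,n]$, taking the majority of $\Theta(\log\ell)$ independent trials at each query. A pass moves the upper endpoint, and a failure moves the lower one. Let $x$ be the final lower endpoint.
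> 3. Run Sieve on $[n]$ and $[x,\infty)$ with $W=5AB$ and $U=T/4$. Collect the undecided arms.
>
> *Case $\max\{\beta,m\}<\ell^5$.* Run the local filter of Appendix A.3.

In the second phase, the coordinator holds the candidate set $S$ and the number $a$ of top arms not yet accepted. Put
$$\nu_{j+1}=\nu_j^{0.95},\qquad U_j=0.99^jT/1000,\qquad\eta_j=0.99^j\eta_0.$$
We call Shrink$(\nu_j,U_j,\eta_j)$ for $j=1,2,\dots$ while $\nu_j>\nu_*$ and $S\neq\emptyset$.

> **Algorithm 4: Shrink$(\nu,U,\eta)$**
>
> Put $s=\nu^{0.9}$, $L=\ell=\lceil\log\nu\rceil$ and $r=\lceil\sqrt\nu\rceil$.
>
> 1. Draw $r$ arms uniformly from $S$ with replacement, and estimate each from $4t^*\ell$ pulls. To do so, list the pulls arm by arm and give the agents consecutive segments of length $U$. Averages are reported to precision $\epsilon/2$.
> 2. From the estimates $\hat\mu_1,\dots,\hat\mu_r$, form $\hat F(z)=\frac{|S|}r\sum_{j}w(z-\hat\mu_j)$. Let $x$ be the smallest grid point in $[-n-1,n]$ with $\hat F(x-\epsilon)\le at^*+17B$. Define $-y$ in the same way from the negated estimates, with $|S|-a$ in place of $a$.
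> 3. Run Sieve on $S$ and $[x,y]$ with $W=37B$. Accept the high arms, discard the low arms, and keep the undecided ones.

Finally, each of the at most $\nu_*$ remaining arms is pulled $CB$ times, in $T/4$ steps in total. Averages are reported to precision $B^{-1/2}/4$, and the best $a$ arms are accepted.

The algorithm gives up if a call outside a trial aborts, if $[x,y]$ is undefined or empty, or if a candidate set exceeds its bound $\nu_j$. Sizes are checked before sets are sent.

### 2.2 The Analysis

**Theorem 1.** *For every $\kappa$ there is $c>0$ with the following property. If $K\le n^\kappa$, $\beta\le cK/\Lambda$ and $T\ge\log^3n$, then there is an algorithm with speedup $\beta$ at horizon $T$ that always uses $O(\Gamma)$ bits, where*
$$\Gamma=\lceil\beta\rceil\log^2n+m\log(n/m).$$

When $K\le n/\log^3n$, every relevant horizon $T\ge n/\beta$ satisfies the hypothesis.

**Corollary 2.** *For $K\le n/\log^3n$, speedup $\Omega(K/\Lambda)$ is attainable with $O(\lceil K/\Lambda\rceil\log^2n+m\log(n/m))$ bits.*

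It suffices to prove the theorem for large $n$, where we may increase $\beta$ to at least $1/n$. For bounded $n$, we decrease $c$ and let one agent sample uniformly. The next two lemmas are proved in Appendix A.

**Lemma 3.** *With $O(1)$ bits per participating agent and failure probability $o(1)$, the problem reduces to one in normal form with the same top arms.*

**Lemma 4.** *Suppose Test has at most $\ell$ levels and $L\le\ell$. Let $d=\operatorname{dist}(\mu_i,J)$, and let $t(i)$ be the last level visited.*

1. *$\mathbb E\,t(i)=O(t_-+\min\{d^{-2},t_+\})$.*
2. *Except with probability $\ell e^{-8L}$, any verdict is correct and $t(i)\ge\min\{d^{-2},t_+\}$.*
3. *Except with probability $e^{-3\ell}$, at most $7\ell$ batch values are drawn.*

In a call to Sieve, put $w_i=w(\operatorname{dist}(\mu_i,J))$. Call arm $i$ *faulty* if it receives a wrong verdict or if $t(i)<w_i$.

**Lemma 5.** *Each arm is faulty with probability at most $2\ell e^{-8L}$. If $|S|+\sum_{i\in S}w_i\le W$, then $\mathbb EZ=O(W)$ and Sieve aborts with probability $O(\eta+1/\nu)$. The implied constants do not depend on $\eta$.*

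*Proof.* A rounded report has mean $\sqrt\tau\mu_i$ and variance proxy $1/4+1/4$, so teams produce valid batch values. Each stage has at most $\log_4(4\nu)+1\le\ell$ levels. The first claim now follows from Lemma 4(2).

*Local stage.* Give each arm its own reward sequence, and define its local test to completion on that sequence. These tests are independent of each other and of $h$. Let $t'(i)$ be their last levels. Since $|S|t_-\le|S|+t^*\le2W$, Lemma 4(1) gives $\mathbb E\sum_it'(i)=O(W)$.

Condition on $t'(i)=t$. Any arm $j$ uses at most $2L\min\{t,t'(j)\}$ pulls on levels up to $t$. Suppose $2Lt\le U/4$. Then $i$ can be unfinished only if the other arms at its home use more than $U/4$ pulls on these levels.

That load is a sum of pairwise independent terms in $[0,2Lt]$. Its mean is $O(LW/k)=O(\eta U)\le U/8$, so its variance is at most $LtU/4$. By Chebyshev's inequality, $i$ is unfinished with probability at most $16Lt/U$. This bound is trivially true when $2Lt>U/4$. Hence the expected number of unfinished arms is $O(WL/U)$.

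*Global stage.* By Lemma 4(1), the last levels of the fresh tests have expected sum $O(W+\tau WL/U)=O(W)$. Thus $\mathbb EZ=O(W)$. Since levels grow geometrically, we also have
$$\mathbb E[\text{assignments of an agent to an arm}]=O(W/\tau)=O(W\ell/U),$$
$$\mathbb E[\text{reports}]=O(LW/\tau)=O(WL\ell/U)=O(\eta k\ell).$$

We have $t^*/\tau\le64W/U\le k/2$, so a team has at most $\max\{1,k/2\}$ members. Therefore more than $k/2$ agents are busy in any slot in which an arm waits. By Markov's inequality, there are at most $\ell$ such slots except with probability $O(\eta)$. Every other slot advances all unfinished tests. By Lemma 4(3), $7\ell$ of those suffice except with probability $\nu e^{-3\ell}\le1/\nu$.

*Bits.* Seeds, thresholds, counts, contributions to $Z$, and $O(1)$ control bits per agent per slot cost $O(k\log n)$ in total. This is at most half the budget. Each unfinished arm costs $O(\log n)$ bits, and so does each assignment together with its first report.

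A difference between consecutive reports $V,V'$ costs
$$O(1+|V-\sqrt\tau\mu_i|+|V'-\sqrt\tau\mu_i|)$$
bits. Each deviation occurs in at most two differences. It has expectation $O(1)$ conditional on the history at the time its report is requested. So differences cost $O(1)$ bits per report in expectation.

The variable cost therefore has expectation $O(W\ell\log n/U)$. It exceeds half the budget with probability $O(\eta)$. No slot costs more than $O(k\log n)$ bits, so the coordinator can enforce the budget between slots. ∎

**Correctness.** The function $w$ is nonincreasing and at most $t^*$. It also satisfies
$$w(d-j\epsilon)\le(j+1)^2w(d)\qquad(j\ge0).\tag{2}$$

**Lemma 6.** *With probability at least $0.997$, Reduce returns at most $\nu_1$ arms, including every top arm.*

*Proof.* Appendix A.3 treats the second case. For the first, write $F=F_{[n]}$ and consider a trial at $z$.

Suppose $z\ge\theta$. Then $F(z)\le mt^*+B\le2B$, so $|S'|+F_{S'}(z)$ has mean at most $3qB$. It is at most $W$ with probability at least $0.97$. By Lemma 5 and Markov's inequality, the trial passes with probability at least $0.9$.

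Suppose instead that $F(z)>AB$. The variable $F_{S'}(z)$ has mean $qF(z)$ and variance at most $qt^*F(z)$. It is therefore at least $qF(z)/2$, except with probability $4t^*/(qF(z))=O(1/\ell)$. Faulty arms carry more than half of $F_{S'}(z)$ with probability at most $4\ell e^{-8L}=o(1)$. Outside these events, $Z\ge qF(z)/4>W/\eta_0$. So the trial fails with probability at least $0.9$.

There are $O(\ell)$ queries. With probability $1-o(1)$, the majority votes keep the lower endpoint below $\theta$ and keep $F\le AB$ at the upper endpoint. The final endpoints are $\epsilon$ apart. Hence $x<\theta$, and $F(x)\le4AB$ by (2).

Lemma 5 thus applies to the last call. No top arm is declared low, except with probability $2m\ell e^{-8L}=o(1)$, and no arm can be declared high. The number of undecided arms is at most $Z/t^*$, whose mean is $O(As)$. Markov's inequality and the choices of $\eta_0$ and $C$ finish the proof. ∎

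**Lemma 7.** *Suppose $|S|\le\nu$ and $S$ contains exactly $a$ top arms. Except with probability $O(\eta+\nu^{-0.05})$, Shrink finishes, makes only correct decisions, and leaves at most $\nu^{0.95}$ arms.*

*Proof.* All estimates are within $\epsilon$ of their means, except with probability $2re^{-2\ell}$. By the DKW inequality (Appendix B), the distribution function of the sampled means is uniformly within $\nu^{-0.1}$ of that of $S$, except with probability $2e^{-2\nu^{0.3}}$.

The function $w$ is monotone with range in $[0,t^*]$, and $|S|t^*\nu^{-0.1}\le B$. Hence, for all $z$,
$$F_S(z+\epsilon)-B\le\hat F(z)\le F_S(z-\epsilon)+B.$$
Take a grid point $z\in[\theta-\epsilon,\theta]$. By (2),
$$\hat F(z-\epsilon)\le F_S(\theta-3\epsilon)+B\le at^*+17B.$$
So $x$ exists, $x\le\theta$, and $F_S(x)\le at^*+18B$.

Each top arm contributes exactly $t^*$ to $F_S(x)$. The other arms therefore satisfy $\sum w(x-\mu_i)\le18B$. Symmetrically, $y\ge\theta$ and the top arms satisfy $\sum w(\mu_i-y)\le18B$. Thus $|S|+\sum_iw_i\le37B$, and Lemma 5 applies.

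Except with probability $2\nu\ell e^{-8\ell}$, no arm is faulty. Since $\theta\in[x,y]$, all decisions are then correct. The number of undecided arms has mean at most $\mathbb EZ/t^*=O(\nu^{0.9})$, so Markov's inequality gives the size bound. ∎

The failure probabilities in the second phase sum to $O(\eta_0+\nu_*^{-0.05})$, which is below $0.003$. Every mean is at distance at least $B^{-1/2}$ from $\theta$, so the last step errs with probability below $0.003$. Together with Lemmas 3 and 6, this gives success probability at least $0.99$.

**Communication Cost.** In both cases of Reduce,
$$\log\nu_1=O(\Lambda),\qquad\nu_1\log(en/\nu_1)=O(\Gamma).\tag{3}$$
In the first case this holds because $\nu_1\log(en/\nu_1)=O(m\log(n/m)+\ell^5)$ and $\ell^5\le\max\{\beta,m\}$. The trials cost
$$O\big(M\lceil\beta M/\ell^2\rceil\ell\big)=O(\ell^2\log\ell+\beta\ell\log^2\ell)=O(\Gamma).$$
The last call costs $O(\lceil\beta\rceil\ell^2)$, and collecting its output costs $O(\Gamma)$ by (1) and (3). Appendix A.3 covers the second case.

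For the second phase, put $\ell_j=\lceil\log\nu_j\rceil=O(0.95^j\Lambda)$. Including estimation and set transfers, the $j$-th call to Shrink costs
$$O\Big(\lceil\beta\ell_j\,0.99^{-2j}\rceil\log n+\sqrt{\nu_j}\log n+\nu_j\log(en/\nu_j)\Big).$$
We have $0.95<0.99^2$ and $\nu_{j+1}\le\nu_j/2$, and there are $O(\log n)$ calls. Also $\sqrt{\nu_1}\log n\le\nu_1+\log^2n$. The sum is therefore $O(\Gamma)$. The last step costs $O(\lceil\beta\rceil\log n)$ bits.

**Time Complexity.** Reduce takes at most $T/2$ steps. The calls to Shrink take $2\sum_jU_j<T/4$ steps, and the last step takes $T/4$.

Reduce and the last step each use at most $\max\{1,O(\beta\Lambda)\}$ agents. The $j$-th call to Shrink uses at most $\max\{1,O(\beta\ell_j0.99^{-2j})\}$, since its estimation step needs only $O(B)$ pulls. For small $c$, all these numbers are at most $K$. Only these agents take part in Lemma 3, at a cost of $O(\Gamma)$ bits.

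The starting time and the set of agents for every call are fixed in advance, so the algorithm obeys the timing convention. This proves Theorem 1. ∎

### 2.3 Communication Lower Bound

From here to the end of Section 2, $C$ denotes a sufficiently large absolute constant.

**Theorem 8.** *Let $N=\min\{\beta,n\}\ge C$, $K\le\beta N^{1/10}$ and $T\ge Cn/\beta+\log n$. Every algorithm with speedup $\beta$ at horizon $T$ uses $\Omega(\beta\log^2N+m\log(n/m))$ bits.*

**Corollary 9.** *Fix $\gamma\in(0,1)$ and let $n$ be large. For $n^\gamma\le K\le n/\log^3n$ and $K^{0.91}\le\beta\le cK/\Lambda$, the communication needed for speedup $\beta$ is*
$$\Theta\big(\beta\log^2n+m\log(n/m)\big)\text{ bits}.$$

We first describe the hard distribution. Let $R$ be a large integer with $4^R\le\sqrt n$, and assume $\beta T\ge Cn$. Put
$$t_0=\frac{\beta T}{1000R\,4^R}\ge10^4,\qquad t_r=4^rt_0,\qquad\epsilon_r=t_r^{-1/2},\qquad n_r=4^r\lfloor t_0/10^4\rfloor.$$
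All arms are Bernoulli. There are $m-1$ arms of mean $1$, one arm of mean $1/2$, and $4^R$ *random arms*. The rest have mean $0$. The random arms receive independent depths $\lambda_i\in\{0,\dots,R\}$ with $\Pr[\lambda_i\ge r]=4^{-r}$, and have means $1/2-\epsilon_{\lambda_i}$.

For a random arm $i$, let $P_{i,r}$ be the law of the experiment given $\lambda_i=r$. Let $P_{i,+}$ be the law when its mean is replaced by $1/2+\epsilon_R$. Under each of these laws,
$$\mathbb EH\le4n+2t_R+4^R(R+1)t_0\le\beta T/100.$$
So under each of them, an algorithm with speedup $\beta$ is correct with probability at least $0.98$.

Order the pulls of arm $i$ by time, breaking ties by agent index, and let $N_i$ be their number. Call an event *$u$-determined* if it depends on the reward sequence of arm $i$ only through its first $u$ entries.

**Lemma 10.** *The probabilities of an $n_r$-determined event under $P_{i,r}$, $P_{i,R}$ and $P_{i,+}$ differ by at most $0.04$. Moreover, $P_{i,r}[N_i\ge n_r]\ge0.9$.*

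*Proof.* The three means lie in $[0.49,0.51]$ and differ by at most $2\epsilon_r$. One reward therefore contributes KL divergence at most $17\epsilon_r^2$, and $n_r$ rewards contribute at most $0.002$. Pinsker's inequality gives the first claim.

Arm $i$ is a top arm under $P_{i,+}$ but not under $P_{i,r}$. Apply the first claim to the event that $N_i<n_r$ and $i$ is not output. This gives
$$P_{i,r}[N_i<n_r]\le P_{i,r}[i\text{ is output}]+P_{i,+}[i\text{ is not output}]+0.04\le0.08.\qquad∎$$

*Proof of Theorem 8.* Choose $R$ with $\sqrt N/4<4^R\le\sqrt N$, and put $\tau=\lceil16T/R\rceil$. Let $N_{k,i}$ be the number of pulls of random arm $i$ by agent $k$. Define
$$v_{k,i}=\min\{1,N_{k,i}/\tau\},\qquad f_k=\sum_iv_{k,i}\,\mathbf 1[\lambda_i>R/2].$$
Thus $f_k$ is a fractional count of the deep arms on which agent $k$ works. We show that $\sum_k\mathbb Ef_k$ must be large, and that each unit of it costs $\Omega(R)$ bits.

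*Step 1: many assignments are needed.* Stage $r$ of arm $i$ consists of its pulls numbered $n_{r-1}+1,\dots,n_r$. Call the stage *fast* if it is completed and lies within $\tau$ consecutive time steps. This event is $n_r$-determined.

If $N_i\ge n_R$, then at most $T/\tau\le R/16$ stages are not fast. By Lemma 10,
$$\sum_{r>R/2}P_{i,r}[\text{stage }r\text{ is fast}]\ \ge\ 0.9\Big(\frac R2-\frac R{16}\Big)-0.04R\ \ge\ \frac R3.$$
Each agent contributes at most $\tau$ pulls to a fast stage. So if stage $r$ is fast, then
$$\sum_kv_{k,i}\ge(n_r-n_{r-1})/\tau=\Omega(t_r/\tau).$$
Since $\Pr[\lambda_i=r]\ge\frac34\,4^{-r}$ and $T\ge R$, summing over $i$ and $r$ gives
$$\sum_k\mathbb Ef_k=\Omega(4^RRt_0/\tau)=\Omega(\beta R).\tag{4}$$

*Step 2: assignments require information.* Let $V_k$ be the view of agent $k$, consisting of its coins, its rewards and its messages. Let $b_k$ be the expected number of bits it receives. We expand $I(\lambda;V_k)$, in nats, by the chain rule.

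Coins, outgoing messages and rewards of nonrandom arms contribute nothing. An incoming message contributes at most its expected length, because it is self-delimiting and its arrival time is already known. A reward of a random arm contributes at most $4\epsilon_0^2$, which bounds its divergence from a fair coin. Hence
$$I(\lambda;V_k)\le b_k+4T\epsilon_0^2=b_k+O(RN^{-1/2}).\tag{5}$$

The weights $v_{k,i}\in[0,1]$ are functions of $V_k$, and $\sum_iv_{k,i}\le T/\tau\le R$. Put $\xi=(R/2)\ln2$. Suppose $\lambda$ is resampled independently of $V_k$. Since $\Pr[\lambda_i>R/2]\le2^{-R}$, convexity gives
$$\mathbb E[e^{\xi f_k}\mid V_k]\le\prod_i\big(1+2^{-R}v_{k,i}(e^\xi-1)\big)\le\exp(R2^{-R/2}).$$
Under the true joint law, the Donsker–Varadhan inequality and (5) then give
$$\xi\,\mathbb Ef_k\le I(\lambda;V_k)+R2^{-R/2}\le b_k+O(RN^{-1/8}).$$
Sum over $k$, and use (4) and $K\le\beta N^{1/10}$. We obtain
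$$\sum_kb_k\ge\Omega(\beta R^2)-O(\beta R)=\Omega(\beta\log^2N).$$

*Step 3: the answer must be transmitted.* Give a uniformly random set of $m$ arms constant reward $1$, and give the others reward $0$. Then $H=n\le\beta T$. For some fixing of the coins, the algorithm is correct on at least $0.99\binom nm$ of these instances, and these must have distinct transcripts. This requires $\Omega(m\log(n/m))$ bits. ∎

### 2.4 Optimality of the Speedup

**Theorem 11.** *If $n\ge C$ and $\beta T\ge Cn$, then every algorithm with speedup $\beta$ at horizon $T$ has $\beta=O(K/\Lambda)$, whatever its communication cost.*

*Proof.* Put $\alpha=K/\beta$. Since $n$ is large, it suffices to show that $\log\log n$ and $\log m$ are both $O(1+\alpha)$.

For the first bound, use the distribution above with $\sqrt n/4<4^R\le\sqrt n$. Some random arm $i$ has $\mathbb EN_i\le KT/4^R$, and therefore
$$\sum_r\mathbb E_{i,r}[N_i]/n_r=O(\alpha R).$$
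By Markov's inequality and Lemma 10, there is a positive integer $A=O(1+\alpha)$ such that the event $E_r=\{n_r\le N_i\le An_r\}$ has $P_{i,r}[E_r]\ge1/2$ for at least $R/2$ values of $r$.

The event $E_r$ is $An_r$-determined. The divergence between $P_{i,r}$ and $P_{i,R}$ on that many rewards is at most $A$. By (6) in Appendix B, $P_{i,R}[E_r]\ge e^{-2A}/4$ for each such $r$. At most $1+\log A$ of the events $E_r$ can hold at once. Thus $Re^{-2A}/8\le1+\log A$, and $\log\log n=O(A)$.

For the second bound, take $m$ pairs of Bernoulli arms and put $\epsilon^2=m/(\beta T)$. Independently in each pair, a uniformly chosen arm has mean $1/2+\epsilon$ and the other has mean $1/2-\epsilon$. All remaining arms have mean $0$. Then $H\le\beta T/2+4n\le\beta T$.

Let $G_j$ be the final log-likelihood ratio in favor of the true orientation of pair $j$, and let $M_j$ be the number of pulls of that pair. Each pull adds a term of size $O(\epsilon)$ with conditional mean $O(\epsilon^2)$. Separating the drift from the martingale part gives $\mathbb E|G_j|=O(1+\epsilon^2\mathbb EM_j)$. Since $\sum_jM_j\le KT$, with probability at least $1/2$ the average of the $|G_j|$ is at most some $A'=O(1+\alpha)$.

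Given all observations, the orientations are independent. On the event just described, Jensen's inequality shows that every answer has posterior probability at most
$$\prod_j\big(1-e^{-|G_j|}/2\big)\le\exp(-me^{-A'}/2).$$
Success probability $0.99$ therefore forces $A'\ge\ln m$. ∎

## A Missing Details in Section 2.2

### A.1 Proof of Lemma 3

Let $\theta=(\mu_{[m]}+\mu_{[m+1]})/2$. Then $|\mu_i-\theta|\ge\Delta_i/2$, so $\sum_i(\mu_i-\theta)^{-2}\le4\beta T$. If $T\le4n^2$, take $B=4\beta T$.

Otherwise put $D=n/\sqrt T$. Each participating agent pulls every arm $\lfloor T/(2n)\rfloor$ times and computes the midpoint of its $m$-th and $(m+1)$-th largest empirical means. By Hoeffding's inequality, all these midpoints are within $D$ of $\theta$, except with probability $2nKe^{-n/2}$.

Agent 1 rounds its midpoint to the nearest multiple $jD$ of $D$, and the coordinator forwards $j\bmod8$ to the others. Every midpoint is within $2.5D$ of $o=jD$, so every agent recovers $o$.

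Let $g=\lfloor T/(2n^2)\rfloor$. A new pull consists of $g$ original pulls with average $\hat\mu$. Its reward is $\sqrt g(\hat\mu-o)$, clipped to $[-n,n]$. The remaining time allows $n^2$ new steps. The new rewards have variance proxy $1/4$ by the bounded differences inequality.

Put $z_i=\sqrt g(\mu_i-o)$ and $\theta'=\sqrt g(\theta-o)$. Then $|\theta'|\le2$ and $\sum_i(z_i-\theta')^{-2}\le16\beta n^2$. In particular, $|z_i-\theta'|\ge n^{-O(1)}$. There are two cases.

- If $|z_i|\le n/2$, clipping moves the mean by $e^{-\Omega(n^2)}\le|z_i-\theta'|/2$.
- If $|z_i|>n/2$, the new mean is within $1/2$ of the clipped value of $z_i$, because clipping is 1-Lipschitz. It is therefore at distance at least 1 from $\theta'$.

In both cases the new mean is on the same side of $\theta'$ as $z_i$. So the normal form holds with horizon $n^2$ and $B=64\beta n^2+n\le65\beta n^2$. ∎

### A.2 Proof of Lemma 4

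At level $t$,
$$\Pr\big[|Y_u-\mu_i|\ge3/\sqrt t\big]\le2e^{-9u}\le e^{-8u}.$$
Call the level *near* if $d\sqrt t\le6$ and *far* if $d\sqrt t\ge12$. At most one level is neither. Surviving the $u$-th check at a near level requires the displayed deviation. So does abandoning a far level at the $u$-th check.

(1) A far level is abandoned with probability at most $\sum_ue^{-8u}<1/8$. The first far level, if there is one, is $O(t_-+d^{-2})$, and $\sum_j4^j8^{-j}=2$. If there is none, then $t_+=O(d^{-2})$. Together with $t(i)\le t_+$, this gives the claim.

(2) Except with probability $\ell e^{-8L}$, no level has $|Y_L-\mu_i|\ge3/\sqrt t$. A verdict at level $t$ is then correct and implies $d\ge6/\sqrt t$, so $t\ge d^{-2}$. An undecided arm has $t(i)=t_+$.

(3) Draw the batch values for all levels in advance. For a near or far level $t$, let $u_t$ be the check at which it is abandoned, with $u_t=0$ if it is not abandoned. These variables are independent, and $\Pr[u_t=u]\le e^{-8(u-1)}$ for $u\ge2$. Hence $\mathbb Ee^{u_t}<3$, and
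$$\Pr\Big[\sum_tu_t>5\ell\Big]\le3^\ell e^{-5\ell}\le e^{-3\ell}.$$
The intermediate level and the level that gives a verdict add at most $2L\le2\ell$ batch values. ∎

### A.3 The Local Filter

Here $\beta,m<\ell^5$, so $L=\Theta(\log\log n)$. Let $k\ge1$ be the least power of two with $k\ge C\beta L$. Put
$$p=C(L+m/k),\qquad U=T/2,\qquad\nu_1=2kp.$$
Since $m\le B=O(\beta T)$ and $T\ge\log^3n$, we have $p\le U$. Let $t^\circ$ be the largest power of two not exceeding $U/p$.

The coordinator partitions the arms among $k$ agents with a $20L$-wise independent hash function. After $t$ pulls with average $\hat\mu$, an arm has *index* $\hat\mu+2\sqrt{L/t}$. An unpulled arm has index $\infty$.

For $U$ steps, each agent repeatedly takes its unlisted arm of largest index and doubles that arm's pull count, starting from one pull. An arm is *listed* when its count reaches $t^\circ$. The listed arms are sent to the coordinator.

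Each agent lists at most $2p$ arms. Seeds and names cost $O((kL+m)\log n)$ bits. This is $O(\Gamma)$, because $kL=O(\lceil\beta\rceil L^2)$ and $\log(n/m)=\Theta(\log n)$. The same estimates give (3). It remains to show that every top arm is listed.

Except with probability $m(1+\log T)e^{-8L}=o(1)$, the index of every top arm stays above $\theta$. Let $X_i$ be the first power of two at which the index of arm $i$ is at most $\theta$, capped at $t^\circ$. It depends only on that arm's reward sequence. If an agent fails to list one of its top arms, it spends all $U$ steps on arms whose index exceeds $\theta$. Its arms then satisfy $\sum_iX_i\ge U$.

Consider an arm with $d=\theta-\mu_i>0$. For $t\ge16L/d^2$, its index exceeds $\theta$ with probability at most $e^{-td^2/2}$. So $\mathbb EX_i=O(1+L/d^2)$, and
$$\mathbb E\sum_{i\in[n]}X_i\le mt^\circ+O(n+LB)=O(kU/C).$$
For large $C$, this sum is at most $kU/4$ with probability at least $0.999$. Condition on such values of the $X_i$, and put $z_i=pX_i/U\in[0,1]$.

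We finish with the moment argument of Schmidt, Siegel and Srinivasan (1995). Let $Y$ be the sum of $z_i$ over one agent's arms, so that $\mathbb EY\le p/4$. Put $j=20L\le p/2$. Sum the products $z_{i_1}\cdots z_{i_j}$ over ordered $j$-tuples of distinct arms held by that agent. This sum has mean at most $(p/4)^j$. When $Y\ge p$, it is at least $(Y-j)^j\ge(p/2)^j$.

Hence $\Pr[Y\ge p]\le2^{-20L}\le(\log n)^{-13}$. A union bound over the $k\le\ell^6$ agents completes the proof of Lemma 6. ∎

## B Tools

**Bounded differences** (McDiarmid 1989). If changing the $j$-th of several independent inputs changes $f$ by at most $c_j$, then $f$ has variance proxy $\frac14\sum_jc_j^2$. A variable with variance proxy $v$ exceeds its mean by $z$ with probability at most $e^{-z^2/(2v)}$, and the same bound holds for the lower tail.

**DKW inequality** (Massart 1990). The empirical distribution function $\hat G$ of $r$ independent draws from $G$ satisfies $\Pr[\sup|\hat G-G|>z]\le2e^{-2rz^2}$.

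**Change of measure.** For distributions $P,Q$ and a bounded function $f$, the Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Taking $f=\mathbf 1_E\ln(1/Q[E])$ gives
$$P[E]\ln\frac1{Q[E]}\le\mathrm{KL}(P\|Q)+\ln2.\tag{6}$$
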